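\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\sinc}{\mathrm{sinc}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{A variational approach to the local asymptotics of spline estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof of the pointwise bias and variance expansions that Schwarz and Krivobokova obtained for regression, penalized and smoothing splines. Testing the normal equations against a truncated copy of the effective kernel shows that this kernel decays exponentially, whatever the number of knots and the smoothing parameter. The bias then follows by integration by parts and the variance from the reproducing property. The argument needs no eigenbasis and no explicit kernel, and it treats periodic and non-periodic estimators together. The same point of view gives a short proof of the transition between the regression and smoothing spline kernels.
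\end{abstract}

\section{Introduction}

Suppose that a smooth function $f$ is observed with noise,
\begin{equation}\label{model}
Y_i=f(x_i)+\epsilon_i,\qquad x_i=i/N\quad(i=1,\ldots,N),
\end{equation}
where the errors are uncorrelated and have mean zero and variance $\sigma^2$. A spline estimator of $f(x)$ is a weighted average of the $Y_i$. The weights are defined only through a minimization problem, and this is the obstacle to finding its bias and variance.

For smoothing splines the weights are usually compared with a Green's function (Silverman, 1984; Nychka, 1995). For regression splines Zhou et al.\ (1998) expressed the bias through a Bernoulli polynomial, which goes back to Barrow and Smith (1978). Penalized splines resemble one or the other according to the number of knots (Claeskens et al., 2009; Wang et al., 2011). Schwarz and Krivobokova (2016), referred to below as SK, found one bandwidth and one pair of expansions covering all cases. Later, Xiao (2019) derived risk bounds and local bias and variance for three types of penalized splines, and Huang and Su (2021) obtained $L_2$ rates in general likelihood models.

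The proof in SK constructs the periodic Demmler--Reinsch basis, unfolds the resulting kernel to the real line and evaluates it by contour integration. It then computes the moments of this kernel, deduces its decay from the roots of a polynomial in three regimes, and passes from the periodic to the ordinary estimator. In this article these steps are replaced by one energy inequality for the finite-sample weights. We prove the main result of SK, their Theorem 2, with the same assumptions and the same condition on the distance to the boundary. We also reprove their Theorem 1, and keep their numbering of both theorems. No result of SK is used.

The tools are classical. Reproducing kernels, with a quadrature bound in the penalized norm, were used for smoothing splines by Eggermont and LaRiccia (2006). Bounding the energy in a tail by the energy in an adjacent strip is known as hole-filling. In approximation theory it goes back to Descloux (1972) and Douglas et al.\ (1975); see Hangelbroek (2009) for a version with derivative penalties, which follows work of Matveev. Local finite element estimates that are uniform in a small coefficient of the leading derivative were given by Schatz and Wahlbin (1983). Our contribution is to show that these tools suffice for the whole range of spline estimators.

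\section{Model and equivalent kernels}

Fix $q\ge1$ and put $p=2q-1$. Throughout, a spline is a function of class $C^{p-1}$ that is a polynomial of degree at most $p$ on each cell, that is, between consecutive knots. The estimator $\widehat f$ minimizes
\begin{equation}\label{crit}
\frac1N\sum_{i=1}^N\{Y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(x)\}^2dx,\qquad\lambda\ge0,
\end{equation}
over splines with knots $j/K$, and $\widehat f_{\rm per}$ minimizes it over those of period one. Following SK, define
\[
k_q=\pi K\lambda^{1/(2q)},\qquad \frac1h=\int_0^K\frac{du}{1+\lambda(\pi u)^{2q}},\qquad
c_1=\frac1{Kh},\qquad c_2=\frac{\lambda^{1/(2q)}}h .
\]
As there, $K$ and $\lambda$ may vary with $N$ in any way such that $h\to0$ and $Nh\to\infty$. The integral is at most $\min\{K,\lambda^{-1/(2q)}\}$, and its integrand is at least $1/2$ for $u\le\lambda^{-1/(2q)}/\pi$. Hence
\begin{equation}\label{band}
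1/(2\pi)\le\max(c_1,c_2)\le1 .
\end{equation}

Let $B$ be the B-spline of degree $p$ with integer knots and support $[-q,q]$. Its Fourier transform is $\sinc(\pi z)^{2q}$. The equivalent kernel on the real line and its scaled version are
\begin{equation}\label{W}
\cW(x,t)=K\int_0^1\frac{\Phi(Kx,z)\overline{\Phi(Kt,z)}}{\Gamma(z)}\,dz,\qquad \cK(x,t)=h\cW(hx,ht),
\end{equation}
where, with sums over all integers,
\[
\Phi(t,z)=\sum_jB(t-j)e^{-2\pi\ii jz},\qquad
\Gamma(z)=\sum_l\left[1+\lambda\{2\pi K(z+l)\}^{2q}\right]\sinc\{\pi(z+l)\}^{4q}.
\]
This is the definition in Section 4 of SK after the substitution $u=Kz$: $\Phi$ is their exponential spline and $\Gamma(z)$ is their $Q_{2p}(z)\{1+\lambda\mu(Kz)\}$.

The regression spline kernel $\cK_{rs}$ is $\cW$ for $K=1$, $\lambda=0$. The smoothing spline kernel is
\begin{equation}\label{ss}
\cK_{ss}(t)=\frac1{2\pi}\int_\R\frac{e^{\ii ut}}{1+u^{2q}}\,du
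=\sum_{j=0}^{q-1}\frac{\ii\exp(\ii|t|\omega_j)}{2q\,\omega_j^{2q-1}},\qquad \omega_j=e^{\pi\ii(2j+1)/(2q)} .
\end{equation}

\section{Truncation in spline spaces}

Consider splines with knots $\Delta\mathbb Z$ and a penalty parameter $\Lambda\ge0$. For $J\subset\R$ write
\[
a_J(u,v)=\int_J\left(uv+\Lambda u^{(q)}v^{(q)}\right),\qquad \|u\|_J^2=a_J(u,u),
\]
and omit the subscript if $J=\R$. Let $\cS$ be the Hilbert space of splines with $\|u\|<\infty$. Measuring length in units of $h$ turns $(1/K,\lambda)$ into $(\Delta,\Lambda)=(c_1,c_2^{2q})$. In view of (\ref{band}), we assume in the rest of this section that
\begin{equation}\label{norm}
1/(2\pi)\le\max\{\Delta,\Lambda^{1/(2q)}\}\le1 .
\end{equation}
Constants denoted by $C$ depend only on $q$.

Given $y\in\R$, let $\tau$ be a knot nearest to $y$, and let $\ell$ be a multiple of $\Delta$ in $[6q+1,6q+2]$. Define the intervals and strips
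\[
U_n=(\tau-n\ell,\tau+n\ell],\qquad A_n=U_{n+1}\setminus U_n\quad(n\ge1).
\]
The first lemma compares $\|\cdot\|_J$ with the Sobolev norm and shows that splines can be truncated at bounded cost.

\begin{lemma}\label{cut}
Let $u$ be a spline.

(i) If $J$ is a union of intervals, each made up of cells and of length at least one, then $\sup_J|u|+\|u\|_{H^q(J)}\le C\|u\|_J$.

(ii) For each $n\ge1$ there is a spline $u_n$ that equals $u$ on $U_n$, vanishes outside $U_{n+1}$ and satisfies $\|u_n\|_{A_n}\le C\|u\|_{A_n}$.
\end{lemma}

\section{Equivalent kernels on $\R$}

The expansions of bias and variance use formula (\ref{W}) only through the following property.

\begin{lemma}\label{rk}
For $b>0$, the function $\cR(x,t)=b\cW(bx,bt)$ is the reproducing kernel of $\cS$ with $\Delta=1/(Kb)$ and $\Lambda=\lambda/b^{2q}$. That is, $\cR_x=\cR(x,\cdot)$ belongs to $\cS$ and $a(\cR_x,v)=v(x)$ for all $v\in\cS$.
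\end{lemma}

Dropping the penalty from the norm of $\cS$ leads to $\cK_{rs}$, and enlarging $\cS$ to the Sobolev space leads to $\cK_{ss}$. The effect of each change is as follows.

\begin{theorem}\label{th1}
There are functions $\cK_1$ and $\cK_2$, bounded by a constant that depends only on $q$, such that
\[
\begin{cases}
c_1\cK(c_1x,c_1t)=\cK_{rs}(x,t)-k_q^{2q}\cK_1(x,t),&k_q<1,\\
c_2\cK(c_2x,c_2t)=\cK_{ss}(t-x)+k_q^{1-2q}\cK_2(x,t),&k_q\ge1 .
\end{cases}
\]
Moreover, if $P$ is the Euler--Frobenius polynomial of degree $2p$ with $P(1)=1$, and $r_1,\ldots,r_p$ are its zeros in the unit disc, then
\begin{equation}\label{rs}
\cK_{rs}(x,t)=\sum_{i,l}B(x-i)B(t-l)\sum_{j=1}^p\frac{r_j^{|i-l|+p-1}}{P'(r_j)} .
\end{equation}
\end{theorem}

In SK the terms of (\ref{rs}) are grouped according to the value of $i-l$.

\section{Pointwise bias and variance}

The main result does not depend on Theorem \ref{th1}.

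\begin{theorem}\label{th2}
There are $C_*<\infty$ and $\gamma\in(0,1)$, depending only on $q$, such that
\begin{equation}\label{gamma}
|\cK(x,t)|<C_*\gamma^{|x-t|}\qquad(x,t\in\R),
\end{equation}
and hence $\int_\R\cK(x,t)^2dt<C_*^2/\log(1/\gamma)$.

Now let $\gamma\in(0,1)$ be any number for which (\ref{gamma}) holds for the values of $k_q$ under consideration, with $C_*$ allowed to depend on $k_q$, and let $\delta_q>2q/\log(1/\gamma)$. Assume model (\ref{model}) with $f^{(2q)}$ H\"older continuous of order $\alpha\in(0,1]$ on $[0,1]$. If $h\to0$ and $Nh\to\infty$, then, uniformly in $x\in\mathcal I_q=[\delta_qh\log(1/h),\,1-\delta_qh\log(1/h)]$,
\begin{align}
E\{\widehat f(x)\}-f(x)&=(-1)^{q+1}h^{2q}\frac{f^{(2q)}(x)}{(2q)!}\,C(k_q,x)+o(h^{2q}),\label{bias}\\
\mathrm{var}\{\widehat f(x)\}&=\frac{\sigma^2}{Nh}\int_\R\cK(x/h,t)^2dt+o\{(Nh)^{-1}\},\label{var}
\end{align}
where, with $\cB_{2q}$ the Bernoulli polynomial and $\{Kx\}$ the fractional part of $Kx$,
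\[
C(k_q,x)=(-1)^qc_1^{2q}\cB_{2q}(\{Kx\})+(2q)!\,c_2^{2q}.
\]
If in addition $f\in C^{2q}(\R)$ has period one, then $\widehat f_{\rm per}$ satisfies (\ref{bias}) and (\ref{var}) uniformly on $[0,1]$.
\end{theorem}

Since $c_2=c_1k_q/\pi$, this single expression for $C(k_q,x)$ agrees with the two that SK give for $k_q<1$ and $k_q\ge1$. Appendix \ref{main} proves the theorem with the $\gamma$ that the energy inequality provides. Appendix \ref{sharp} serves only to admit every other $\gamma$ satisfying (\ref{gamma}).

\section{Discussion}

In the proof of Theorem \ref{th2} the two asymptotic regimes are distinguished only in Lemma \ref{cut}(i). There the $q$th derivative of a spline is controlled either by the penalty or by the coarseness of the knots. The ratio $N/K$ need not be an integer or tend to infinity.

Working directly with the finite-sample weights also avoids a delicate step. The arXiv version of SK passes to the non-periodic case by asserting that the periodic and ordinary fits coincide on $[2q/K,1-2q/K]$. Exact coincidence can fail. For $q=1$, $\lambda=0$, $N\ge2K$ and noiseless data from $f(x)=x$, the knot values of the difference between the two fits obey a three-term recurrence with positive coefficients. If the difference vanished on one cell it would vanish everywhere, although $f$ is not periodic. The proof below makes no comparison between the two fits, and confirms the stated expansions.

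\appendix
\section*{Appendix. Technical details}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma \ref{cut}}

(i) By (\ref{norm}), either $\Lambda$ or $\Delta$ is bounded below. In the first case $\int_J(u^{(q)})^2\le C\|u\|_J^2$ by definition. In the second the same bound follows from the inequality $\int_I(u^{(q)})^2\le C\Delta^{-2q}\int_Iu^2$ for polynomials of degree $p$ on a cell $I$. Sobolev's inequalities, whose constants are uniform over intervals of length at least one, now bound the supremum and the intermediate derivatives.

(ii) We use a standard quasi-interpolant (Schumaker, 2007, Ch.~6). Put $B_j(t)=B(t/\Delta-j)$. The $B_j$ that do not vanish on a given cell form a basis of the polynomials of degree at most $p$ there. Let $\xi_j(g)$ be the coefficient of $B_j$ in the polynomial that interpolates $g$ at $2q$ equally spaced points of $[j\Delta,(j+1)\Delta]$, and set $Qg=\sum_j\xi_j(g)B_j$. Then $Q$ reproduces splines and commutes with shifts by $\Delta$. If $I^*$ is the closed cell $I$ enlarged by $q$ cells on each side, scaling gives
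\[
\sup_I|(Qg)^{(j)}|\le C\Delta^{-j}\sup_{I^*}|g|\qquad(j=0,q).
\]
Applying this to $g$, and to $g$ minus its Taylor polynomials of degrees $q-1$ and $p$, gives the usual bounds
\begin{align}
\|Qg\|_I&\le C\|g\|_{H^q(I^*)},\label{Q1}\\
\sup_I|(g-Qg)^{(j)}|&\le C\Delta^{p-j}\int_{I^*}|dg^{(p)}|\qquad(j=0,q).\label{Q2}
\end{align}
The second holds for every $\Delta>0$, and its integral is the total variation of $g^{(p)}$ on $I^*$.

Choose a smooth $\chi$, with derivatives of orders $0,\ldots,q$ bounded by $C$, that equals one within distance $3q$ of $U_n$ and zero beyond distance $3q+1$. Put $u_n=Q(\chi u)$. If $\chi$ is constant on $I^*$, then $u_n=\chi u$ on $I$. Otherwise $I^*\subset A_n$, because $I^*$ has length at most $3q$. So $u_n=\chi u$ outside $A_n$, and (\ref{Q1}) and (i) give $\|u_n\|_{A_n}\le C\|\chi u\|_{H^q(A_n)}\le C\|u\|_{A_n}$.\done

\subsection{Proof of Lemma \ref{rk}}

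A change of variable reduces the claim to $b=1$. By Plancherel's identity,
\[
a(B_i,B_j)=K^{-1}\int_0^1\Gamma(z)e^{2\pi\ii(j-i)z}dz .
\]
The function $\Gamma$ is continuous and positive. Hence the $B_j$ form a Riesz basis of $\cS$, and their Toeplitz Gram matrix has the inverse $g_{ij}=K\int_0^1\Gamma(z)^{-1}e^{2\pi\ii(j-i)z}dz$. The reproducing kernel is $\sum_{i,j}g_{ij}B_i(x)B_j(t)$, which is (\ref{W}).\done

\subsection{Proof of Theorem \ref{th1}}

For $k_q<1$ take $b=c_1h=1/K$ in Lemma \ref{rk}, so that $\Delta=1$ and $\Lambda=(k_q/\pi)^{2q}$. The spline $u=\cK_{rs}(x,\cdot)$ represents evaluation at $x$ in the $L_2$ inner product. Therefore
\[
\cK_{rs}(x,t)=a(u,\cR_t)=\cR(x,t)+\Lambda\int_\R u^{(q)}\cR_t^{(q)} .
\]
By Lemma \ref{cut}(i), $\|\cR_t\|^2=\cR_t(t)\le C\|\cR_t\|$, and so $\|\cR_t\|_{H^q(\R)}\le C$. The same holds for $u$, which is the case $\Lambda=0$. Thus $\cK_1=\pi^{-2q}\int u^{(q)}\cR_t^{(q)}$ is bounded.

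For $k_q\ge1$ take $b=c_2h=\lambda^{1/(2q)}$, so that $\Lambda=1$ and $\Delta=\pi/k_q\le\pi$. By (\ref{ss}), $G_x=\cK_{ss}(\cdot-x)$ solves $G_x+(-1)^qG_x^{(2q)}=\delta_x$. Hence $a(G_x,v)=v(x)$ on $H^q(\R)$, and $\cR_x$ is the orthogonal projection of $G_x$ onto $\cS$. It follows that
\[
\cK_{ss}(t-x)-\cR(x,t)=a(G_x-\cR_x,G_t-\cR_t).
\]
The differential equation also shows that $G_x^{(p)}$ has total variation $1+\int|\cK_{ss}|\le C$. By (\ref{Q2}),
\[
\|G_x-\cR_x\|^2\le\|G_x-QG_x\|^2\le C\Delta^{2q-1}\sum_I\left(\int_{I^*}|dG_x^{(p)}|\right)^2\le Ck_q^{1-2q},
\]
and the Cauchy--Schwarz inequality bounds $\cK_2$.

Finally, for $K=1$ and $\lambda=0$ we have $\Gamma(z)=\zeta^{-p}P(\zeta)$ with $\zeta=e^{2\pi\ii z}$, and the zeros of $P$ are simple and occur in reciprocal pairs (Schoenberg, 1973). So $g_{il}=(2\pi\ii)^{-1}\oint_{|\zeta|=1}\zeta^{|i-l|+p-1}P(\zeta)^{-1}d\zeta$, and the residue theorem gives (\ref{rs}).\done

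\subsection{Proof of Theorem \ref{th2}}\label{main}

\noindent{\sl The effective kernel.}
We measure length in units of $h$ and put
\[
\Delta=c_1,\qquad\Lambda=c_2^{2q},\qquad \nu=1/(Nh),\qquad y=x/h,\qquad F(t)=f(ht).
\]
The design points become $i\nu$, with $\nu\to0$. By Lemma \ref{rk}, $\cK_y=\cK(y,\cdot)$ represents evaluation at $y$ in $\cS$.

In the ordinary case let $\Omega=(0,1/h]$ and let $V$ consist of all splines on $\Omega$. Extend $f$ to $\R$ by keeping $f^{(2q)}$ constant on either side of $[0,1]$. In the periodic case extend the data periodically, and let $\Omega$ be a period whose ends are knots and whose midpoint is within one of $y$. Let $V$ then consist of the periodic splines, restricted to $\Omega$.

In both cases $f^{(2q)}$ is H\"older continuous on $\R$, and $V$ contains the constants and every spline that vanishes outside $\Omega$. For large $N$, the distance from $y$ to the ends of $\Omega$ is at least $\delta_q\log(1/h)$. Thus $U_{M+1}\subset\Omega$ for an integer $M$ with
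\begin{equation}\label{M}
\ell M\ge\delta_q\log(1/h)-C .
\end{equation}
From now on $N$ is large, and all bounds are uniform in $x$.

The bilinear form of the rescaled criterion (\ref{crit}) is
\[
a_N(u,v)=\nu\sum_{i\nu\in\Omega}u(i\nu)v(i\nu)+\Lambda\int_\Omega u^{(q)}v^{(q)} .
\]
On an interval $J$ of length at least one, integration by parts against the sawtooth function $\nu\{t/\nu\}$ gives
\begin{equation}\label{riem}
\left|\nu\sum_{i\nu\in J}g(i\nu)-\int_Jg\right|\le3\nu\int_J(|g|+|g'|).
\end{equation}
Hence, if $u$ and $v$ are splines, $J\subset\Omega$ is as in Lemma \ref{cut}(i), and $v=0$ on $\Omega\setminus J$, then
\begin{equation}\label{quad}
|a_N(u,v)-a_\Omega(u,v)|\le C\nu\|u\|_J\|v\|_J .
\end{equation}
In particular, $\|v\|_\Omega^2/2\le a_N(v,v)\le2\|v\|^2_\Omega$ on $V$. So the estimator is unique, and there is a unique $w\in V$ with
\begin{equation}\label{rep}
a_N(w,v)=v(y)\qquad(v\in V).
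\end{equation}
The normal equations of (\ref{crit}), tested against $w$, read $\widehat f(x)=\nu\sum_{i\nu\in\Omega}w(i\nu)Y_i$. Here and below $\widehat f$ stands for either estimator. The proof rests on the following estimate for the tails $e_n=\|w\|_{\Omega\setminus U_n}$.

\begin{lemma}\label{decay}
There is $\theta\in(0,1)$, depending only on $q$, such that $\|w\|_\Omega\le C$ and $e_{n+1}\le\theta e_n$ for $1\le n\le M$. The same holds for $\cK_y$, with $\R$ in place of $\Omega$ and for all $n\ge1$.
\end{lemma}

\noindent{\sl Proof of Lemma \ref{decay}.}
First, $\|w\|_\Omega^2\le2a_N(w,w)=2w(y)\le C\|w\|_\Omega$. Next, let $w_n$ be the truncation from Lemma \ref{cut}(ii). The spline $w-w_n\in V$ vanishes on $U_n$, which contains $y$, and equals $w$ outside $U_{n+1}$. By (\ref{rep}) and (\ref{quad}),
\[
0=a_N(w,w-w_n)\ge e_{n+1}^2-C\|w\|_{A_n}^2-C\nu e_n^2 .
\]
Since $\|w\|_{A_n}^2=e_n^2-e_{n+1}^2$ and $C\nu\le1/2$, we obtain $(C+1)e_{n+1}^2\le(C+1/2)e_n^2$. For $\cK_y$ use $\cS$ and $a$ in place of $V$ and $a_N$; the term in $\nu$ is then absent.\done

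\medskip
Put $\gamma_0=\theta^{1/(6q+2)}$, so that $\theta^n\le\gamma_0^{\ell n}$. Lemmas \ref{cut}(i) and \ref{decay} give (\ref{gamma}) with $\gamma=\gamma_0$. Let $\widetilde w=w_M$ be the truncation of $w$ at $n=M$. Then $\|w-\widetilde w\|_\Omega\le Ce_M$, and summing over $U_1,A_1,\ldots,A_M$ gives
\begin{equation}\label{mom}
\sum_{j=0}^q\int_\R(1+|t-y|)\,|\widetilde w^{(j)}(t)|\,dt+\nu\sum_i(1+|i\nu-y|)\,|\widetilde w(i\nu)|\le C\sum_{n\ge1}n\theta^n\le C .
\end{equation}

\medskip
\noindent{\sl The variance.}
Let $\widetilde\cK$ be the truncation of $\cK_y$ at $n=M$. The spline $d=\widetilde w-\widetilde\cK$ lies in both $V$ and $\cS$, so $a_N(w,d)=d(y)=a(\cK_y,d)$. Therefore
\[
\|d\|^2=a_\Omega(\widetilde w-w,d)+\{a_\Omega(w,d)-a_N(w,d)\}+a(\cK_y-\widetilde\cK,d)\le C(\nu+\theta^M)\|d\| .
\]
Thus the $L_2$ norms of $w$ on $\Omega$ and of $\cK_y$ on $\R$, both bounded, differ by at most $C(\nu+\theta^M)$. With (\ref{quad}),
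\[
\mathrm{var}\{\widehat f(x)\}=\sigma^2\nu^2\sum_{i\nu\in\Omega}w(i\nu)^2=\sigma^2\nu\left\{\int_\R\cK(y,t)^2dt+O(\nu+\theta^M)\right\},
\]
which is (\ref{var}) because $M\to\infty$.

\medskip
\noindent{\sl The bias.}
Put
\[
m=F^{(2q)}(y)=h^{2q}f^{(2q)}(x),\qquad T(t)=\frac{t^{2q}}{(2q)!},\qquad\beta(t)=\frac{\Delta^{2q}}{(2q)!}\,\cB_{2q}(\{t/\Delta\}).
\]
We need two properties of $\beta$. First, $T-\beta$ is a spline, since $\cB_{2q}$ is monic and $\beta\in C^{2q-2}$. Second, $a(\widetilde w,\beta)=0$. Indeed, $\beta$ and $\beta^{(q)}$ have period $\Delta$ and mean zero, and every such function has a primitive of the same kind. Repeated integration by parts turns each term of $a(\widetilde w,\beta)$ into the integral of such a function against $\widetilde w^{(p)}$, which is constant on each cell.

Let $s=Q(F-m\beta)$. This spline is periodic when $F$ is, so it belongs to $V$. Since $Q$ reproduces $T-\beta$,
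\[
F-s=m\beta+\rho,\qquad \rho=(F-mT)-Q(F-mT).
\]
H\"older continuity and (\ref{Q2}) give
\begin{equation}\label{hold}
|F^{(2q)}(t)-m|+|\rho(t)|+|\rho^{(q)}(t)|=O\{h^{2q+\alpha}(1+|t-y|)^\alpha\}.
\end{equation}
Now $E\{\widehat f(x)\}=a_N(w,F)-\Lambda\int_\Omega w^{(q)}F^{(q)}$ and $a_N(w,s)=s(y)$, so we have the exact identity
\begin{equation}\label{id}
E\{\widehat f(x)\}-f(x)=-(F-s)(y)+a_N(w,F-s)-\Lambda\int_\Omega w^{(q)}F^{(q)} .
\end{equation}
The functions $F-s$, $(F-s)^{(q)}$ and $F^{(q)}$ are $O(h^q)$ on $\Omega$, which has length $1/h$. By the Cauchy--Schwarz inequality, replacing $w$ by $\widetilde w$ in (\ref{id}) therefore costs $O(e_M)$. By (\ref{mom}), (\ref{hold}) and integration by parts, the three terms are then
\begin{align*}
(F-s)(y)&=m\beta(y)+O(h^{2q+\alpha}),\\
a_N(\widetilde w,F-s)&=m\,a_N(\widetilde w,\beta)+O(h^{2q+\alpha}),\\
\int\widetilde w^{(q)}F^{(q)}&=(-1)^q\int\widetilde wF^{(2q)}=(-1)^qm\int\widetilde w+O(h^{2q+\alpha}).
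\end{align*}
As $\beta$ and $\beta'$ are bounded and $a_N(w,1)=1$, (\ref{riem}) and (\ref{mom}) yield
\[
a_N(\widetilde w,\beta)=a(\widetilde w,\beta)+O(\nu)=O(\nu),\qquad
\int\widetilde w=a_N(\widetilde w,1)+O(\nu)=1+O(\nu+h^{-1/2}e_M).
\]
Altogether,
\begin{equation}\label{final}
E\{\widehat f(x)\}-f(x)=-m\{\beta(y)+(-1)^q\Lambda\}+O\{h^{2q}(h^\alpha+\nu)+e_M\}.
\end{equation}
The leading term is that of (\ref{bias}), since $y/\Delta=Kx$. By (\ref{M}), $e_M\le C\gamma_0^{\ell M}\le Ch^{\delta_q\log(1/\gamma_0)}$, which is $o(h^{2q})$ when $\delta_q>2q/\log(1/\gamma_0)$. This proves the theorem for $\gamma=\gamma_0$.\done

\subsection{Proof of Theorem \ref{th2} for a prescribed $\gamma$}\label{sharp}

Let $\gamma$ satisfy (\ref{gamma}), and choose $\gamma_1\in(\gamma,1)$ with $\delta_q\log(1/\gamma_1)>2q$. Formulae (\ref{var}) and (\ref{final}) were proved for any $\delta_q>0$. By (\ref{M}), it remains to show that $e_M=O(\gamma_1^{\ell M})$.

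We first claim that if $u\in\cS$ is orthogonal to $\cS_n=\{v\in\cS:v=0\text{ on }U_n\}$, then
\begin{equation}\label{harm}
\|u\|_{\R\setminus U_{n+r}}\le Cr^p\gamma^{\ell(r-p)}\|u\|_{\R\setminus U_n}\qquad(r\ge p).
\end{equation}
By translation and reflection it suffices to treat the half-line $(0,\infty)$. Let $H$ consist of the restrictions to it of those $u\in\cS$ that are orthogonal to all elements of $\cS$ vanishing on $(-\infty,0]$. If $u\in H$ has $u(0)=\cdots=u^{(p-1)}(0)=0$, it extends by zero to an element of $\cS$ and is orthogonal to itself. Hence $\dim H\le p$. The shift $Zu=u(\cdot+\ell)$ maps $H$ into itself and has norm at most one for $\|\cdot\|_{(0,\infty)}$.

Extend $u\in H$ to $\R$ using only the B-splines that do not vanish on $(0,\infty)$. Then $a(u,B_j)=0$ for all but finitely many $j$, so $a(u,\cdot)=\sum_ja(u,B_j)\xi_j$ is a finite combination of point evaluations. Thus $u$ is a finite combination of kernels $\cK(t_i,\cdot)$, and $u(t)=O(\gamma^t)$ as $t\to\infty$. Every eigenvalue of $Z$ therefore has modulus at most $\gamma^\ell$. In Schur form, $Z$ is a diagonal matrix of norm at most $\gamma^\ell$ plus a strictly triangular matrix of norm at most $2$. Products containing $p$ strictly triangular factors vanish, so $\|Z^r\|\le\sum_{j<p}(2r)^j\gamma^{\ell(r-j)}$. This proves (\ref{harm}).

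Now let $1\le n\le M$, and let $z$ be the orthogonal projection of $\widetilde w$ onto $\cS_n$. Its truncation $z_M\in V$ vanishes on $U_n$, so $a_N(w,z_M)=0$. The integrands of $a(\widetilde w,z)$ and $a_\Omega(w,z_M)$ differ only on $A_M$. By (\ref{quad}),
\[
\|z\|^2=a(\widetilde w,z)-a_N(w,z_M)\le C(e_M+\nu e_n)\|z\| .
\]
Write $w=(\widetilde w-z)+z+(w-\widetilde w)$, apply (\ref{harm}) to the first term, and use $e_M\le\theta^{M-n}e_n$. For $n+r\le M$ this gives
\[
e_{n+r}\le\left\{Cr^p\gamma^{\ell(r-p)}+C\theta^{M-n}+C\nu\right\}e_n .
\]
Fix $r$, and then $r'\ge r$, so that $Cr^p\gamma^{\ell(r-p)}$ and $C\theta^{r'}$ are at most $\gamma_1^{\ell r}/3$ for all $\ell\in[6q+1,6q+2]$. For large $N$ the same is true of $C\nu$. Then $e_{n+r}\le\gamma_1^{\ell r}e_n$ whenever $n\le M-r'$. Since $e_n$ is non-increasing, iteration gives $e_M\le C\gamma_1^{\ell(M-r')}$.\done

\section*{References}
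\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. {\it Quart. Appl. Math.} 36, 293--304.

Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} 96, 529--544.

Descloux, J. (1972). On finite element matrices. {\it SIAM J. Numer. Anal.} 9, 260--265.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. {\it Numer. Math.} 23, 193--197.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In {\it High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. 51, 220--237.

Hangelbroek, T. (2009). The penalized Lebesgue constant for surface spline interpolation. arXiv:0911.1815.

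Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. {\it Ann. Statist.} 49, 3383--3407.

Nychka, D. (1995). Splines as local smoothers. {\it Ann. Statist.} 23, 1175--1197.

Schatz, A. H. and Wahlbin, L. B. (1983). On the finite element method for singularly perturbed reaction-diffusion problems in two and one dimensions. {\it Math. Comp.} 40, 47--89.

Schoenberg, I. J. (1973). {\it Cardinal Spline Interpolation}. SIAM, Philadelphia.

Schumaker, L. L. (2007). {\it Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. {\it Biometrika} 103, 121--131. arXiv:1602.06318.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. {\it Ann. Statist.} 12, 898--916.

Wang, X., Shen, J. and Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. {\it Electron. J. Statist.} 5, 1--17.

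Xiao, L. (2019). Asymptotic theory of penalized splines. {\it Electron. J. Statist.} 13, 747--794.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. {\it Ann. Statist.} 26, 1760--1782.

\endgroup
\end{document}
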